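# Benign Overfitting in Two-layer ReLU Convolutional Neural Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kou, Chen, Chen and Gu proved that gradient descent fits noisy labels with a two-layer ReLU convolutional neural network, and they located the transition between benign and harmful overfitting. We give a short, self-contained proof of their full theorem. A single induction shows that the exponential of every training margin grows linearly in time. This gives both the convergence of the training loss and the balance of the loss derivatives, so no signal-noise coefficients, pairwise comparison of samples or division into stages is needed. The test error bounds then follow from Jensen's inequality and a reflection identity. The proof uses weaker conditions than the original and requires no upper limit on the training time.

## 1 Introduction

A predictor can fit corrupted labels exactly and still be almost optimal on fresh data. This behavior is called *benign overfitting* (Bartlett et al., 2020). Frei et al. (2022) and Cao et al. (2022) established it for two-layer networks with smooth activations. Kou et al. (2023a) treated convolutional neural networks (CNNs) with the ReLU activation and determined, up to constants, the signal strength at which overfitting stops being harmful.

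Their proof is long. It expands every filter in the signal and noise vectors, controls three families of coefficients by nested inductions, and then analyzes training in two stages. Yet a gradient step depends on the current network only through its activation pattern and its $n$ training margins. This suggests a question:

<p align="center"><i>Can the whole phase transition be derived from one estimate on the training margins?</i></p>

We show that it can.

### 1.1 Problem Setup

The data model is that of Kou et al. (2023a).

**Definition 1.1.** Fix $\boldsymbol\mu\in\mathbb R^d$, $\sigma_p>0$ and $p\in[0,1/2)$. A sample $(\mathbf x,y)\sim\mathcal D$ is built from the following independent choices.

1. The true label $\hat y$ is uniform on $\{\pm1\}$. The observed label is $y=-\hat y$ with probability $p$, and $y=\hat y$ otherwise.
2. The noise is $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_p^2\mathbf I_d)$.
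3. The input $\mathbf x=(\mathbf x^{(1)},\mathbf x^{(2)})$ consists of the patches $\hat y\boldsymbol\mu$ and $\boldsymbol\xi$ in random order.

For $n\ge2$ independent samples and $\ell(z)=\log(1+e^{-z})$, the training loss and test error of a network $f(\mathbf W,\cdot)$ are
$$
L_S(\mathbf W)=\frac1n\sum_{i=1}^n\ell\big(y_if(\mathbf W,\mathbf x_i)\big),\qquad
L^{0-1}_{\mathcal D}(\mathbf W)=\mathbb P_{\mathcal D}\big(y\ne\operatorname{sign}f(\mathbf W,\mathbf x)\big).
$$
The transition is governed by the number $\lambda\ge 0$ with
$$
\lambda^2=\frac{n\|\boldsymbol\mu\|^4}{\sigma_p^4d}.
$$

### 1.2 Main Contributions

We give a new proof of the following result.

**Theorem 1.2 (Informal; Kou et al., 2023a).** Under regularity conditions, with high probability gradient descent reaches any prescribed training loss. The test error is then at most $p+\exp(-\Omega(\lambda^2))$ if $\lambda$ is large, and at least $p+0.1$ if $\lambda$ is small.

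The proof has three features.

- **One induction.** We show that $\exp(y_if(\mathbf W^{(t)},\mathbf x_i))=\Theta(1+ht)$ for all $i$ and $t$, where $h$ is a normalized learning rate. The bounds do not depend on $i$, so the induction hypothesis already contains the balance between samples that the next step needs.
- **Elementary test error bounds.** Both reduce to a computation with a one-dimensional Gaussian variable. The only results quoted in the entire proof are standard Gaussian, chi-square and binomial tail bounds.
- **A stronger statement.** The time horizon and the $d^{-3/2}$ restriction on the learning rate disappear. The lower bound on the test error holds for every $\lambda$.

## 2 Related Work

This section records the sources of the ideas we use.

**Balance of loss derivatives.** Chatterji and Long (2021) handled label noise in linear classification by bounding the ratio between the losses of any two samples, so that clean samples outweigh flipped ones. Frei et al. (2022) carried this approach to smooth networks, and Xu and Gu (2023) to non-smooth fully connected networks. The usual proof follows a pair of samples and distinguishes two cases: a small ratio cannot grow much in one step, and a large ratio contracts. We use the ratio bound for the same purpose, but do not need that argument.

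**Dynamics of ReLU networks.** Kou et al. (2023a) built on the signal-noise decomposition of Cao et al. (2022). We take from them the observation that a filter activated by a noise patch of its own class stays activated, and our Lemma 5.1 is a version of their concentration estimates. Meng et al. (2024) treated XOR data by comparing the dynamics with auxiliary scalar sequences.

The work closest to our induction is Kou et al. (2023b), on the implicit bias of fully connected networks with nearly orthogonal inputs. They proved two-sided bounds on the margin increments, and deduced logarithmic margins and a $\Theta(1/t)$ loss without a time horizon. Inequality (C.1) below is the CNN analogue of their increment bound. Their analysis retains a coefficient decomposition, separate balance lemmas and the two-case argument. Our simplification is to make the growth law itself the induction hypothesis, which removes all three.

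**Lower bounds on the test error.** Kou et al. (2023a) used four reflected and shifted copies of a set, together with a total variation estimate. Pairing a test point with its negative appears in George et al. (2023), for ReLU networks trained with the hinge loss. Karhadkar et al. (2024) adapted Gaussian error estimates for linear classifiers to leaky ReLU networks, including a lower bound with matching exponent. Lemma 5.5(b) applies these ideas to the patch model.

## 3 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\Phi$ is the standard normal distribution function. Indices range over $i,k\in[n]$, $j\in\{\pm1\}$ and $r\in[m]$. Any convention for $\operatorname{sign}(0)$ may be used.

**Two-layer CNNs.** With $\sigma(z)=\max\{z,0\}$ and filters $\mathbf w_{j,r}\in\mathbb R^d$, the network is
$$
f(\mathbf W,\mathbf x)=\frac1m\sum_{j,r}j\Big[\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle)\Big].
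$$

**Training algorithm.** The entries of $\mathbf W^{(0)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables with $\sigma_0>0$. We run gradient descent on $L_S$ with learning rate $\eta>0$ and the convention $\sigma'(0)=1$. Define
$$
h=\frac{\eta\sigma_p^2d}{nm},\qquad z_i^{(t)}=y_if(\mathbf W^{(t)},\mathbf x_i),\qquad g_i^{(t)}=-\ell'(z_i^{(t)})=\frac1{1+\exp(z_i^{(t)})}.
$$

## 4 Main Results

**Condition 4.1.** For $\delta\in(0,1)$ and a sufficiently large absolute constant $C$:

1. $d\ge C\max\{n\|\boldsymbol\mu\|^2/\sigma_p^2,\ n^2\log(nm/\delta)\}$.
2. $m\ge C\log(n/\delta)$ and $n\ge C\log(m/\delta)$.
3. $\|\boldsymbol\mu\|^2\ge C\sigma_p^2\log(n/\delta)$.
4. $p\le1/C$.
5. $\sigma_0\le\sqrt n/(C\sigma_pd)$.
6. $\eta\le nm/(C\sigma_p^2d)$, that is, $h\le 1/C$.

Each item follows from the corresponding item in Condition 4.1 of Kou et al. (2023a); see Appendix A.

**Theorem 4.2.** There are absolute constants $C_1,C_2,C_3>0$ such that, under Condition 4.1, with probability at least $1-\delta$ the following hold simultaneously for all integers $t\ge1/h$.

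1. $L_S(\mathbf W^{(t)})\le12/(ht)$.
2. If $n\|\boldsymbol\mu\|^4\ge C_1\sigma_p^4d$, then $L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\le p+\exp\big(-n\|\boldsymbol\mu\|^4/(C_2\sigma_p^4d)\big)$.
3. $L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\ge p+(\tfrac12-p)\Phi(-500\lambda)$. In particular, if $n\|\boldsymbol\mu\|^4\le C_3\sigma_p^4d$, then $L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\ge p+0.1$.

**Remark 4.3.** For a target loss $\epsilon\in(0,1]$, take
$$
t=\lceil12/(h\epsilon)\rceil=O(\eta^{-1}\epsilon^{-1}mnd^{-1}\sigma_p^{-2}).
$$
At this iteration and every later one, the training loss is at most $\epsilon$ and parts 2 and 3 apply. Larger targets are covered by $\epsilon=1$. This gives Theorem 4.2 of Kou et al. (2023a), together with their remark on later iterations.

**Comparison with prior works.** Kou et al. (2023a) work up to a polynomial horizon $T^*$, and their condition on $d$ depends on $\epsilon$ through $T^*$. Here one event covers all accuracies and all later times, and the iteration bound has no logarithmic factor. Part 3 also shows that the exponent in part 2 has the correct order. We have not optimized the constants.

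## 5 Overview of Proof Techniques

This section states all the intermediate results. Their proofs are in Appendices B–D.

We first fix the scale. For $c>0$, multiply the data, $\boldsymbol\mu$ and $\sigma_p$ by $c$, divide the weights and $\sigma_0$ by $c$, and divide $\eta$ by $c^2$. This preserves the network outputs along the trajectory, as well as $h$, $\lambda$ and Condition 4.1. We may therefore **assume from now on that $\sigma_p^2d=1$**. Then $\lambda=\sqrt n\|\boldsymbol\mu\|^2/\sigma_p$, and gradient descent reads
$$
\mathbf w_{j,r}^{(t+1)}=\mathbf w_{j,r}^{(t)}+jh\,\mathbf u_{j,r}^{(t)},\qquad
\mathbf u_{j,r}^{(t)}=\sum_k g_k^{(t)}y_k\big(a_k\boldsymbol\xi_k+b_k\hat y_k\boldsymbol\mu\big).\tag{5.1}
$$
Here $a_k=\sigma'(\langle\mathbf w_{j,r}^{(t)},\boldsymbol\xi_k\rangle)$ and $b_k=\sigma'(\langle\mathbf w_{j,r}^{(t)},\hat y_k\boldsymbol\mu\rangle)$ lie in $\{0,1\}$. We suppress their dependence on $j,r,t$.

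The randomness of the training data and the initialization enters only through the next lemma.

**Lemma 5.1.** Let $\theta=10^{-4}$. Under Condition 4.1, with probability at least $1-\delta$ the following hold for all indices.

- **(E1)** $|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle-\mathbb 1\{i=k\}|\le\theta/n$, $\ \|\boldsymbol\mu\|^2\le\theta/n$, and $|\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|\le\theta\|\boldsymbol\mu\|^2$.
- **(E2)** At most $\theta n$ labels are flipped, and at least $n/3$ samples have $y_k=\hat y_k=j$.
- **(E3)** $\|\mathbf w^{(0)}_{j,r}\|\le\theta\sqrt n$, $\ |\langle\mathbf w^{(0)}_{j,r},\boldsymbol\xi_i\rangle|\le\theta$, and $|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\mu\rangle|\le\theta n\|\boldsymbol\mu\|^2$.
- **(E4)** The set $S_i=\{r:\langle\mathbf w^{(0)}_{y_i,r},\boldsymbol\xi_i\rangle\ge0\}$ has at least $m/3$ elements.

All statements below about the trajectory assume (E1)–(E4) and $h\le1/12$.

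### 5.1 Key Technique 1: Linear Growth of Exponentiated Margins

When the weights $g_k^{(t)}$ are comparable, one gradient step can be described by expanding inner products.

**Lemma 5.2.** Suppose that $\bar g\le g_k^{(t)}\le48\bar g$ for all $k$. Then each $\mathbf u=\mathbf u^{(t)}_{j,r}$ satisfies, for all $i$,
$$
\big|y_i\langle\mathbf u,\boldsymbol\xi_i\rangle-a_ig_i^{(t)}\big|\le0.01\bar g,\qquad|\langle\mathbf u,\boldsymbol\mu\rangle|\le0.01\bar g,\tag{5.2}
$$
$$
0.3\,\bar gn\|\boldsymbol\mu\|^2\le\langle\mathbf u,\boldsymbol\mu\rangle\le49\,\bar gn\|\boldsymbol\mu\|^2,\qquad\|\mathbf u\|\le49\,\bar g\sqrt n.\tag{5.3}
$$

As long as the filters in $S_i$ stay active, (5.2) shows that such a step raises $z_i$ by $\Theta(hg_i)$. It therefore raises $e^{z_i}$ by $\Theta(h)$, for clean and flipped samples alike. Since $1/g_i=1+e^{z_i}$, the weights remain comparable. This is the only induction in the paper.

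**Proposition 5.3.** For all $t\ge0$ and all $i$,
$$
\frac12+\frac{ht}{12}\le\exp(z_i^{(t)})\le2+4ht,\qquad\langle\mathbf w^{(t)}_{y_i,r},\boldsymbol\xi_i\rangle\ge0\quad\text{for all }r\in S_i.\tag{5.4}
$$
In particular, Lemma 5.2 applies at every time $t$, with $\bar g=\bar g_t:=1/(4+4ht)$.

### 5.2 Key Technique 2: Summing the Gradient Steps

The bounds of Lemma 5.2 are proportional to $\bar g_t$, so they can be added over time. Define
$$
\tau=h\sum_{s=0}^{t-1}\bar g_s,\qquad\mathbf v(\mathbf W)=\frac1m\sum_{j,r}j\,\mathbf w_{j,r}.
$$

**Lemma 5.4.** For $t\ge1/h$ and all $j,r$,
$$
\tfrac14\tau n\|\boldsymbol\mu\|^2\le j\langle\mathbf w^{(t)}_{j,r},\boldsymbol\mu\rangle\le50\,\tau n\|\boldsymbol\mu\|^2,\qquad
\|\mathbf w^{(t)}_{j,r}\|\le50\,\tau\sqrt n,\qquad
\|\mathbf v(\mathbf W^{(t)})\|\ge\tfrac15\tau\sqrt n.
$$

### 5.3 Key Technique 3: Reduction to a Scalar Gaussian

The last lemma holds for arbitrary fixed weights. Its upper bound treats one filter at a time. Its lower bound uses the fact that the odd part of the network is linear.

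**Lemma 5.5.** Fix $\mathbf W$ and let $\mathbf v=\mathbf v(\mathbf W)$.

**(a)** If $j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle\ge A>0$ and $\|\mathbf w_{j,r}\|\le B$ for all $j,r$, then
$$
L^{0-1}_{\mathcal D}(\mathbf W)\le p+2\exp\Big(-\frac{A^2}{2\sigma_p^2B^2}\Big).
$$

**(b)** If $\mathbf v\ne\mathbf 0$, then
$$
L^{0-1}_{\mathcal D}(\mathbf W)\ge p+\Big(\frac12-p\Big)\Phi\Big(-\frac{\langle\mathbf v,\boldsymbol\mu\rangle}{\sigma_p\|\mathbf v\|}\Big).
$$

When we substitute Lemma 5.4, the factor $\tau$ cancels and both ratios become constant multiples of $\lambda$. This gives the phase transition.

## 6 Conclusion and Future Work

The theorem of Kou et al. (2023a) follows from a two-sided linear bound on the exponentiated margins. Using this bound as the induction hypothesis removes the separate analyses of coefficients, balance and convergence. The argument still relies on nearly orthogonal noise patches, and it would be interesting to find a comparably short proof for $d$ well below $n^2$.

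## References

- Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. (2020). Benign overfitting in linear regression. *PNAS* 117(48).
- Cao, Y., Chen, Z., Belkin, M., and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. *NeurIPS*. arXiv:2202.06526.
- Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR* 22.
- Frei, S., Chatterji, N. S., and Bartlett, P. L. (2022). Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. *COLT*. arXiv:2202.05928.
- George, E., Murray, M., Swartworth, W., and Needell, D. (2023). Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign? *NeurIPS*. arXiv:2306.09955.
- Karhadkar, K., George, E., Murray, M., Montúfar, G., and Needell, D. (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
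- Kou, Y., Chen, Z., Chen, Y., and Gu, Q. (2023a). Benign overfitting in two-layer ReLU convolutional neural networks. *ICML*. arXiv:2303.04145.
- Kou, Y., Chen, Z., and Gu, Q. (2023b). Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. *NeurIPS*. arXiv:2310.18935.
- Meng, X., Zou, D., and Cao, Y. (2024). Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. *ICML*. arXiv:2310.01975.
- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Xu, X. and Gu, Y. (2023). Benign overfitting of non-smooth neural networks beyond lazy training. *AISTATS*, PMLR 206.

## Appendix A: Comparison of Conditions

Items 2–4 of Condition 4.1 are the same as in Kou et al. (2023a). The table compares the other items in the original scale. Their horizon satisfies $T^*\ge e$, so in each row their requirement implies ours.

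| | Kou et al. (2023a) | This paper |
|---|---|---|
| $d/C$ is at least | $\max\{n\sigma_p^{-2}\lVert\boldsymbol\mu\rVert^2\log T^*,\ n^2\log(nm/\delta)\log^2T^*\}$ | $\max\{n\sigma_p^{-2}\lVert\boldsymbol\mu\rVert^2,\ n^2\log(nm/\delta)\}$ |
| $1/(C\sigma_0)$ is at least | $\max\{\sigma_pd/\sqrt n,\ \sqrt{\log(m/\delta)}\,\lVert\boldsymbol\mu\rVert\}$ | $\sigma_pd/\sqrt n$ |
| $1/(C\eta)$ is at least | $\max\{\sigma_p^2d/n,\ \sigma_p^2d^{3/2}/(n^2m\sqrt{\log(n/\delta)})\}$ | $\sigma_p^2d/(nm)$ |

## Appendix B: Preliminary Lemmas

We use three standard tail bounds (Wainwright, 2019, Chapter 2). For $\Lambda>0$, each of the following fails with probability at most $2e^{-\Lambda}$, where the second requires $8\Lambda<d$:
$$
|\mathcal N(0,s^2)|\le s\sqrt{2\Lambda},\qquad
|\chi_d^2/d-1|\le\sqrt{8\Lambda/d},\qquad
|\mathrm{Bin}(N,q)/N-q|\le\sqrt{\Lambda/(2N)}.
$$

**Proof of Lemma 5.1.** Put $\Lambda=10\log(nm/\delta)$ and $\Lambda'=10\log(n/\delta)$. Write $o(1)$ for a quantity bounded by a function of $C$ alone that tends to $0$ as $C\to\infty$.

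Since $n\ge2$, item 2 of Condition 4.1 gives $m\ge C\log2$, and then $n\ge C\log 2$. It also gives $\Lambda/N\le10(1/C+(\log N)/N)$ for $N\in\{n,m\}$. Together with the other items and $\sigma_p^2=1/d$, this shows that all of the following are $o(1)$:
$$
\frac\Lambda n,\quad\frac\Lambda m,\quad\frac{n^2\Lambda}d,\quad\frac{\Lambda'}{d\|\boldsymbol\mu\|^2},\quad n\|\boldsymbol\mu\|^2,\quad p,\quad\sigma_0\sqrt{d/n}.
$$

Apply the Gaussian and chi-square bounds, conditioning on the second vector in each inner product. For $i\ne k$ they give
$$
\begin{aligned}
\big|\|\boldsymbol\xi_i\|^2-1\big|&\le\sqrt{8\Lambda/d}=o(1)/n, &
\|\mathbf w^{(0)}_{j,r}\|&\le2\sigma_0\sqrt d=o(1)\sqrt n,\\
|\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle|&\le\|\boldsymbol\xi_k\|\sqrt{2\Lambda/d}=o(1)/n, &
|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\xi_i\rangle|&\le\|\boldsymbol\xi_i\|\sqrt{2n\Lambda/d}=o(1),\\
|\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|&\le\|\boldsymbol\mu\|\sqrt{2\Lambda'/d}=o(1)\|\boldsymbol\mu\|^2, &
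|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\mu\rangle|&\le\|\boldsymbol\mu\|\sqrt{2n\Lambda/d}=o(1)\,n\|\boldsymbol\mu\|^2.
\end{aligned}
$$
The last estimate uses $\Lambda/n=o(1)$ and $d\|\boldsymbol\mu\|^2\ge1$. For large $C$ we obtain (E1) and (E3).

The counts in (E2) have laws $\mathrm{Bin}(n,p)$ and $\mathrm{Bin}(n,(1-p)/2)$. Given the data, $|S_i|$ has law $\mathrm{Bin}(m,1/2)$. The binomial bound puts each proportion within $o(1)$ of its mean, which gives (E2) and (E4).

We used at most $n^2+2mn+4m+n+3\le5(nm)^2$ bounds at level $\Lambda$, and $n$ bounds at level $\Lambda'$. The total failure probability is at most $10(nm)^2e^{-\Lambda}+2ne^{-\Lambda'}\le\delta$. ∎

## Appendix C: Margin Analysis

### C.1 A Single Gradient Step

**Proof of Lemma 5.2.** We omit the time index. By (5.1), each quantity in (5.2) is a sum of $2n$ terms. By (E1), each term has absolute value at most $48\bar g\theta/n$. Since $96\theta<0.01$, this proves (5.2).

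Next, write
$$
\langle\mathbf u,\boldsymbol\mu\rangle=\|\boldsymbol\mu\|^2\sum_{k:\,y_k=\hat y_k}g_kb_k\;-\;\|\boldsymbol\mu\|^2\sum_{k:\,y_k\ne\hat y_k}g_kb_k\;+\;\sum_kg_ky_ka_k\langle\boldsymbol\xi_k,\boldsymbol\mu\rangle.
$$
Every filter is active on at least one of $\pm\boldsymbol\mu$, so $b_k=1$ throughout one true class. By (E2), the first term therefore lies between $\bar gn\|\boldsymbol\mu\|^2/3$ and $48\bar gn\|\boldsymbol\mu\|^2$. The other two terms each have absolute value at most $48\theta\bar gn\|\boldsymbol\mu\|^2$, by (E2) and (E1) respectively. This proves the first part of (5.3).

Finally, (5.2) gives
$$
\|\mathbf u\|^2=\sum_kg_ky_k\big(a_k\langle\mathbf u,\boldsymbol\xi_k\rangle+b_k\hat y_k\langle\mathbf u,\boldsymbol\mu\rangle\big)\le\sum_kg_k(g_k+0.02\bar g)\le49^2n\bar g^2.\qquad∎
$$

### C.2 Growth of the Margins

**Proof of Proposition 5.3.** By (E1) and (E3), $|z_i^{(0)}|\le4\theta$. With the definition of $S_i$, this gives (5.4) at $t=0$.

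Suppose that (5.4) holds at time $t$ for every sample. Then
$$
\frac{1+ht}{12}\le1+\exp(z_k^{(t)})\le4(1+ht),
$$
so $\bar g_t\le g_k^{(t)}\le48\bar g_t$ for all $k$, and Lemma 5.2 applies.

Fix $i$, and write $g=g_i^{(t)}$, $z=z_i^{(t)}$ and $\Delta=z_i^{(t+1)}-z$. By (5.1) and (5.2), the step has two effects on filter $(j,r)$:

- Its noise preactivation $P=\langle\mathbf w^{(t)}_{j,r},\boldsymbol\xi_i\rangle$ moves by $jy_ia_ihg$, up to an error of at most $0.01hg$.
- Its signal preactivation $\langle\mathbf w^{(t)}_{j,r},\hat y_i\boldsymbol\mu\rangle$ moves by at most $0.01hg$.

If $j=y_i$ and $r\in S_i$, then $P\ge0$ and $a_i=1$, so $P$ increases. This proves the second assertion of (5.4) at time $t+1$.

There are $4m$ preactivations, and $\sigma$ is $1$-Lipschitz. Hence $\Delta$ is within $0.04hg$ of
$$
\frac1m\sum_{j,r}jy_i\big[\sigma(P+jy_ia_ihg)-\sigma(P)\big],
$$
where $P$ and $a_i$ are those of filter $(j,r)$. Each of the $2m$ summands lies in $[0,hg]$, because $\sigma$ is nondecreasing and $1$-Lipschitz. The summands with $j=y_i$ and $r\in S_i$ equal $hg$, and by (E4) there are at least $m/3$ of them. Therefore
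$$
\tfrac14hg\le\Delta\le3hg.\tag{C.1}
$$

Since $h\le1/12$, we have $0\le\Delta\le1/4$, and so $\Delta\le e^\Delta-1\le\frac43\Delta$. Since $e^z\ge1/2$, we have $ge^z=e^z/(1+e^z)\in[1/3,1]$. Combining these facts with (C.1) yields
$$
\frac h{12}\le e^{z+\Delta}-e^z\le4h.
$$
This proves the first assertion of (5.4) at time $t+1$. ∎

### C.3 Scale of the Filters

**Proof of Lemma 5.4.** For $ht\ge1$ we have $\tau\ge ht\,\bar g_t\ge1/8$, so $\theta\le\tau/1000$. By (5.1),
$$
j\mathbf w^{(t)}_{j,r}=j\mathbf w^{(0)}_{j,r}+h\sum_{s<t}\mathbf u^{(s)}_{j,r}.
$$
The bounds on $j\langle\mathbf w^{(t)}_{j,r},\boldsymbol\mu\rangle$ and $\|\mathbf w^{(t)}_{j,r}\|$ follow by summing (5.3) and using (E3) for the initial term.

Let $\mathbf v=\mathbf v(\mathbf W^{(t)})$. By (5.4) and (E4), at every step at least $m/3$ of the $2m$ filters have $a_i=1$. Summing (5.2) over filters and steps, and using (E3), gives
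$$
y_i\langle\mathbf v,\boldsymbol\xi_i\rangle\ge-2\theta+\big(\tfrac13-0.02\big)\tau\ge\tau/4.
$$
By (E1), $\|\sum_iy_i\boldsymbol\xi_i\|^2\le(1+\theta)n$. Summing over $i$ and applying the Cauchy–Schwarz inequality gives $n\tau/4\le\|\mathbf v\|\sqrt{(1+\theta)n}$. Hence $\|\mathbf v\|\ge\tau\sqrt n/5$. ∎

## Appendix D: Test Error Analysis

Fix $\mathbf W$, write $f(\mathbf x)=f(\mathbf W,\mathbf x)$, and let $q=\mathbb P(\operatorname{sign}f(\mathbf x)\ne\hat y)$. The events $\{y\ne\hat y\}$ and $\{\operatorname{sign}f(\mathbf x)\ne\hat y\}$ are independent. A test error occurs whenever exactly one of them occurs, and only if at least one does. Thus
$$
p+(1-2p)q\le L^{0-1}_{\mathcal D}(\mathbf W)\le p+q.\tag{D.1}
$$

### D.1 Test Error Upper Bound

**Proof of Lemma 5.5(a).** Condition on $\hat y$, and let $G_r=\langle\mathbf w_{-\hat y,r},\boldsymbol\xi\rangle$. Each $G_r$ is a centered Gaussian with variance at most $\sigma_p^2B^2$. On the signal patch, every filter of class $\hat y$ outputs at least $A$, and every filter of class $-\hat y$ outputs $0$. Hence
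$$
\hat yf(\mathbf x)\ge A-\frac1m\sum_r\sigma(G_r).
$$
For $\nu>0$, Markov's inequality, Jensen's inequality and $e^{\nu\sigma(G)}\le1+e^{\nu G}$ give
$$
\mathbb P\Big(\frac1m\sum_r\sigma(G_r)\ge A\Big)\le\frac{e^{-\nu A}}m\sum_r\mathbb E\,e^{\nu\sigma(G_r)}\le2\exp\Big(-\nu A+\frac{\nu^2\sigma_p^2B^2}2\Big).
$$
This bounds $q$. Take $\nu=A/(\sigma_pB)^2$ and apply (D.1). ∎

### D.2 Test Error Lower Bound

**Proof of Lemma 5.5(b).** The identity $\sigma(z)-\sigma(-z)=z$ gives
$$
\hat yf(\mathbf x)+(-\hat y)f(-\mathbf x)=\langle\mathbf v,\boldsymbol\mu\rangle+\hat y\langle\mathbf v,\boldsymbol\xi\rangle\sim\mathcal N\big(\langle\mathbf v,\boldsymbol\mu\rangle,\ \sigma_p^2\|\mathbf v\|^2\big).
$$
If this sum is negative, then one of the two terms on the left is negative. The pair $(-\mathbf x,-\hat y)$ has the same law as $(\mathbf x,\hat y)$, so each term is negative with probability at most $q$. Therefore
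$$
\Phi\Big(-\frac{\langle\mathbf v,\boldsymbol\mu\rangle}{\sigma_p\|\mathbf v\|}\Big)\le2q,
$$
and (D.1) finishes the proof. ∎

### D.3 Proof of Theorem 4.2

Work on the event of Lemma 5.1, with $C\ge12$, and let $t\ge1/h$.

*Part 1.* Proposition 5.3 gives $\ell(z_i^{(t)})\le\exp(-z_i^{(t)})\le12/(ht)$ for every $i$.

*Part 2.* By Lemma 5.4, we may apply Lemma 5.5(a) with $A=\tau n\|\boldsymbol\mu\|^2/4$ and $B=50\tau\sqrt n$. Then $A/(\sigma_pB)=\lambda/200$, so
$$
L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\le p+2\exp(-\lambda^2/80000).
$$
With $C_1=C_2=160000$, the right side is at most $p+\exp(-\lambda^2/C_2)$ whenever $\lambda^2\ge C_1$.

*Part 3.* Let $\mathbf v=\mathbf v(\mathbf W^{(t)})$. Lemma 5.4 gives $\langle\mathbf v,\boldsymbol\mu\rangle\le100\tau n\|\boldsymbol\mu\|^2$ and $\|\mathbf v\|\ge\tau\sqrt n/5$. By Lemma 5.5(b),
$$
L^{0-1}_{\mathcal D}(\mathbf W^{(t)})\ge p+\big(\tfrac12-p\big)\Phi(-500\lambda).
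$$
If $\lambda^2\le C_3:=10^{-6}$, then $\Phi(-500\lambda)\ge\Phi(-1/2)>0.3$. Since $p\le1/6$, the test error is at least $p+0.1$. ∎
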